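# Coprime Inner/Outer Factorization of MIMO Time-Delay Systems and FIR Structure of Controllers for the Standard H-Infinity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gumussoy factorized two classes of single-input-single-output (SISO) plants with commensurate delays and showed that their optimal mixed sensitivity controllers consist of rational, delay and finite impulse response (FIR) blocks. We treat multi-input-multi-output (MIMO) plants with arbitrary real delays and unrestricted root chains. If the total delay is $h$, the plant has a coprime inner/outer factorization whose factors are quotients of rational-plus-FIR blocks supported in $[0,h]$. In the standard four-block problem for a stabilizable plant, every level above the optimum is achieved by a controller of the same form, without any rank condition. For regular problems, an attained optimal level is also achieved in this form, provided that some stabilizing controller has a closed-loop high-frequency gain below that level. For optimal controllers the bound $h$ is sharp. The high-frequency condition cannot be dropped: we give a regular $2\times2$ problem with commensurate delays and a constant weight for which optimal controllers exist and none is meromorphic.

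## 1. Introduction

A rational $\mathcal H^\infty$ problem does not need a controller of higher order than the plant [1, 2]. For a plant with delays, the corresponding question is whether a controller has to store past signals for longer than the plant does. Earlier work deals with the following classes.

1. *Rational plants with input/output delays.* Controllers with FIR blocks are constructed in [3] for one delay and in [4] for several.
2. *Plants with a given scalar inner factor.* The SISO mixed sensitivity problem is solved in [5, 6]. A rational MIMO plant in cascade with a scalar inner function is treated in [7].
3. *SISO ratios of quasi-polynomials.* The closest results are [8] and its predecessors [9, 10]. In [8] the delays are commensurate and no root chain approaches the imaginary axis. The denominator has finitely many unstable roots, and so does the numerator or its conjugate. The factorization and the FIR structure of the optimal controller are then obtained in closed form.
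4. *Abstract infinite dimensional systems.* Suboptimal four-block problems are solved by operator Riccati equations under regularity assumptions [11, 12].

We extend both results of [8] to MIMO plants, with no condition on the delays or the root chains, and we replace mixed sensitivity by the standard problem. Delays may enter every block of the generalized plant, including the weights. The role of the McMillan degree is played by a quantity that we call *memory*, which is at most the total delay.

Proposition 1 shows that coprime inner/outer factorization does not increase memory. Proposition 2 shows that the controller needs no more memory than the plant. This holds at every suboptimal level. It holds at an attained optimal level under normal rank conditions and one condition at infinite frequency. The pointwise bounds of the four-block problem may be active at finite frequencies. Example 3 shows that the FIR structure can fail when the condition at infinity is violated. In contrast to [8], our FIR kernels are generally not given in closed form.

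Several tools are classical. Finite memory systems are close to Yamamoto's pseudorational systems [13]. The reflection argument of Section 3 comes from the Akhiezer–Rosenblum–Rovnyak factorization theorem [14]. The reduction to one $J$-spectral factorization follows Kwakernaak [15], and the construction of the factor is in the spirit of Ball and Helton [16]. The contributions here are the memory bounds, the passage to the optimal level and the counterexample.

Section 2 contains the definitions. Section 3 factorizes the plant and Section 4 constructs the controllers. Examples and concluding remarks follow in Sections 5 and 6.

### Notations

All transfer functions are real, that is, $F(\bar s)=\overline{F(s)}$.

- $\mathbb C_+$ is the open right half plane, and "the axis" is $j\mathbb R$.
- $F^\sim(s)=F(-s)^T$, which equals $F^*$ on the axis.
- For a fixed $a>0$, $b(s)=(s-a)/(s+a)$.
- $L^r$, $\mathcal H^r$ and the Smirnov class $\mathcal N^+$ are transported from the unit disc by $b$. As sets they do not depend on $a$. The norm and inner product of $L^2$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.
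- $\Lambda^kA$ is the matrix of $k\times k$ minors of $A$. The minor of order zero is $1$.

We use the Beurling–Lax theorem, matrix inner/outer factorization, the identity $\mathcal N^+\cap L^r=\mathcal H^r$ and the closedness of $\mathcal H^r$ in $L^r$ for $0<r\le\infty$; see [17].

## 2. Definitions and assumptions

A matrix $F\in\mathcal H^\infty$ is *inner* if $F^\sim F=I$, and *outer* if $F\mathcal H^2$ is dense in $\mathcal H^2$. We also call $F_1F_2^{-1}$ outer when $F_1,F_2$ are outer and $F_2$ is square.

**Definition 1.** $\mathcal E_h$ is the space of entire functions $f$ such that, for some $C$ and $k$,
$$|f(s)|\le C(1+|s|)^k\max(1,e^{-h\operatorname{Re}s}).$$
We put $\mathcal E_{\pm h}=e^{hs}\mathcal E_{2h}$.

Note that $\mathcal E_h\subset\mathcal N^+$, and that $f^\sim g\in\mathcal E_{\pm h}$ for $f,g\in\mathcal E_h$. Let $f\in\mathcal E_h$ and let $k$ be large. Subtracting the principal part at $-1$ and applying the Paley–Wiener theorem gives
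$$\frac{f(s)}{(s+1)^k}=H(s)+F(s),\qquad F(s)=\int_0^h\varphi(t)e^{-st}\,dt, \tag{1}$$
where $H$ is stable and rational and $\varphi$ is continuous on $[0,h]$. Thus $F$ is an FIR filter.

**Definition 2.** A meromorphic matrix $P$ has *memory at most $h$* if there is a nonzero $d\in\mathcal E_h$ such that $d$ times every minor of $P$ lies in $\mathcal E_h$.

The minors of $P$ are, up to sign, the maximal minors of $\begin{bmatrix}I\\P\end{bmatrix}$. Hence $BA^{-1}$ has memory at most $h$ if $A$ is nonsingular and a nonzero scalar multiple of the vector of maximal minors of $\begin{bmatrix}A\\B\end{bmatrix}$ has entries in $\mathcal E_h$.

A ratio of quasi-polynomials with delays in $[0,h]$ has memory at most $h$. More generally, let
$$P=A+BZ(I-DZ)^{-1}C,\qquad Z=\operatorname{diag}(e^{-h_1s},\dots,e^{-h_vs}),$$
with $A,B,C,D$ rational. Then $P$ has memory at most the *total delay* $h_1+\dots+h_v$. Indeed, $\det(I-DZ)$ times the minor of $P$ with rows $\mathcal I$ and columns $\mathcal J$ equals
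$$\det\begin{bmatrix}I-DZ&C_{\mathcal J}\\-B_{\mathcal I}Z&A_{\mathcal I\mathcal J}\end{bmatrix},$$
which is affine in each $e^{-h_is}$ with rational coefficients.

The standard problem concerns the loop
$$z=G_{11}w+G_{12}(u+v_1),\qquad y=G_{21}w+G_{22}(u+v_1)+v_2,\qquad u=Ky,$$
with $u\in\mathbb R^m$ and $y\in\mathbb R^p$. A *controller* $K$ is a matrix of ratios of $\mathcal H^\infty$ functions with $\det(I-G_{22}K)\not\equiv0$. It is *stabilizing* if the map from $(w,v_1,v_2)$ to $(z,u,y)$ is in $\mathcal H^\infty$. We put
$$T_K=G_{11}+G_{12}K(I-G_{22}K)^{-1}G_{21},\qquad \gamma_{opt}=\inf_{K\text{ stabilizing}}\|T_K\|_\infty .$$

**Assumption 1.** $G$ has memory at most $h$ and admits a stabilizing controller $K_0$.

We recall the Youla parameterization. By Smith's theorem [18], a transfer matrix that is stabilizable over $\mathcal H^\infty$ has Bezout coprime factorizations. So we may write $G_{22}=NM^{-1}$ and $K_0=Y_0X_0^{-1}$ in this way. For any such factorizations,
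$$R=\begin{bmatrix}M&Y_0\\N&X_0\end{bmatrix}$$
is invertible over $\mathcal H^\infty$ [19]. Let $[-N_l\ \ M_l]$ be the last $p$ rows of $R^{-1}$, and put
$$T_1=T_{K_0},\qquad T_2=G_{12}M,\qquad T_3=M_lG_{21}.$$
These are in $\mathcal H^\infty$. For $T_2$, apply the map $(v_1,-v_2)\mapsto z$ to the first block column of $R$. For $T_3$, note that the map $w\mapsto(u,y)$ is the second block column of $R$ times $T_3$. Every controller has the form
$$K=K_uK_y^{-1},\qquad \begin{bmatrix}K_u\\K_y\end{bmatrix}=R\begin{bmatrix}\hat Q\\I\end{bmatrix},\qquad T_K=T_1+T_2\hat QT_3, \tag{2}$$
and it is stabilizing exactly when $\hat Q\in\mathcal H^\infty$.

**Assumption 2** (not needed at suboptimal levels). $G_{12}$ has full column normal rank and $G_{21}$ has full row normal rank.

Under this assumption $T_2=UO_2$ and $T_3=O_3V$, where $U$ and $V^T$ are inner and $O_2,O_3$ are square and outer.

**Definition 3.** A controller is *admissible* if $T_K=T_1+UQV$ with $Q\in\mathcal H^\infty$. The problem is *regular* if $T_2^\sim T_2\ge\epsilon I$ and $T_3T_3^\sim\ge\epsilon I$ on the axis for some $\epsilon>0$.

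These notions do not depend on the choice of $K_0$ or of the factorizations. Stabilizing controllers are admissible. A regular problem satisfies Assumption 2 and has $O_2^{-1},O_3^{-1}\in\mathcal H^\infty$, so its admissible controllers are exactly the stabilizing ones. In a nonregular problem, admissibility allows inversion of the outer factors, as in the controller formula of [8].

## 3. Coprime Inner/Outer Factorization of MIMO Time-Delay Systems

The factorization in [8] moves finitely many roots across the axis. This is no longer enough when there are root chains on both sides. We use instead a test for membership in $\mathcal E_h$ that does not refer to roots.

**Lemma 1.** *Let $f$ be locally integrable on the axis, with $f/(s+1)^k\in L^r$ for some $k$ and some $r>0$. If $f$ and $e^{-hs}f^\sim$ are boundary values of functions in $\mathcal N^+$, then $f\in\mathcal E_h$.*

*Proof.* Let $f_+$ and $g$ be the two Smirnov functions, and put $f_-(s)=e^{-hs}g(-s)$ in the left half plane. Both $f_+$ and $f_-$ have boundary values $f$.

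A Smirnov function is dominated by the exponential of the Poisson integral of its logarithmic modulus. Let $\mathcal I$ be a bounded interval of the axis. By Jensen's inequality, near an interior point of $\mathcal I$ both $|f_\pm|$ are bounded by a constant times one plus the Poisson integral of $|f|1_{\mathcal I}$. So $f_\pm$ converge to $f$ locally in $L^1$, and by Morera's theorem they form one entire function.

For large $k$, the functions $f_+/(s+1)^k$ and $g/(s+1)^k$ have bounded $L^r(d\omega)$ norms on the vertical lines of $\mathbb C_+$. The sub-mean value inequality for $|f|^r$ on unit discs now gives the bound in Definition 1. ∎

In particular, suppose that $0\ne\Delta\in\mathcal E_{\pm h}$ has constant sign on the axis, and let $o$ be the outer function with $|o|^2=|\Delta|$. Then $e^{-hs}o^\sim=\pm e^{-hs}\Delta/o\in\mathcal N^+$, so $o\in\mathcal E_h$. This is Akhiezer's theorem.

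The next lemma keeps the memory from being multiplied by the dimensions of the plant.

**Lemma 2.** *Let $P$ have memory at most $h$ with denominator $d$, and let $\mathcal G=\begin{bmatrix}I\\P\end{bmatrix}$. Let $\Sigma$ be a constant symmetric matrix with $\det(\mathcal G^\sim\Sigma\mathcal G)\not\equiv0$. Put*
$$\Delta=d^\sim d\,\det(\mathcal G^\sim\Sigma\mathcal G),\qquad \Phi=\mathcal G(\mathcal G^\sim\Sigma\mathcal G)^{-1}\mathcal G^\sim. \tag{3}$$
*Then $\Delta$ times every minor of $\Phi$ lies in $\mathcal E_{\pm h}$.*

*Proof.* For every constant real matrix $Z$, the Cauchy–Binet formula gives
$$\Delta\det(I+Z\Phi)=d^\sim d\,\det\big(\mathcal G^\sim(\Sigma+Z)\mathcal G\big)\in\mathcal E_{\pm h}.$$
Also $\det(I+Z\Phi)=\sum_{|\mathcal I|=|\mathcal J|}\det Z_{\mathcal I\mathcal J}\det\Phi_{\mathcal J\mathcal I}$. The minors of $Z$ are linearly independent polynomials in its entries. So each $\Delta\det\Phi_{\mathcal J\mathcal I}$ is a linear combination of finitely many of the functions displayed above. ∎

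We can now prove the main result of this section.

**Proposition 1.** *Let $P$ have memory at most $h$. Then $P=NM^{-1}$ with an inner $\Theta=\begin{bmatrix}M\\N\end{bmatrix}$ such that the following hold.*

*(i) $M$ and $N$ have no nonconstant common right inner factor. If $P$ has a Bezout coprime factorization, then $\Theta$ is left invertible over $\mathcal H^\infty$.*

*(ii) If $P\neq0$, let $N=M_nN_1$ and $M=M_dM_1$ be inner/outer factorizations, and put $N_o=N_1M_1^{-1}$. Then*
$$P=M_nN_oM_d^{-1}, \tag{4}$$
*and each of $M_n$, $N_o$, $M_d$ has memory at most $h$. If $P\in\mathcal H^\infty$, one can take $M_d=I$.*

*(iii) There are stable rational matrices $H_n,H_d$ and FIR matrices $F_n,F_d$ supported in $[0,h]$ such that*
$$P=(H_n+F_n)(H_d+F_d)^{-1},\qquad \begin{bmatrix}H_d+F_d\\H_n+F_n\end{bmatrix}\text{ has full column rank throughout }\mathbb C_+ . \tag{5}$$

The rank condition in (5) says that the quotient has no pole-zero cancellation in $\mathbb C_+$.

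*Proof.* The space $\mathcal M=\{(u,y)\in\mathcal H^2:y=Pu\}$ is closed and invariant under $b$. It contains $d(s+1)^{-k}\mathcal G\mathcal H^2$ for large $k$. By the Beurling–Lax theorem, $\mathcal M=\Theta\mathcal H^2$ with $\Theta=\mathcal GM$ inner and $M$ square and nonsingular.

If $\Theta=\Theta_1\Theta_0$ with $\Theta_1\in\mathcal H^\infty$ and $\Theta_0$ square inner, then $\Theta_1\mathcal H^2\subset\mathcal M=\Theta_1\Theta_0\mathcal H^2$, so $\Theta_0$ is constant. Thus $\Theta^T$ is outer. A Bezout factorization also generates $\mathcal M$, so it differs from $\Theta$ by a unit of $\mathcal H^\infty$. This proves (i).

Apply Lemma 2 with $\Sigma=I$. Then $\Phi=\Theta\Theta^\sim$, and $\Delta=o^\sim o$ with an outer $o\in\mathcal E_h$. Since $\Theta^T$ is outer, there are matrices $f_\nu\in\mathcal H^\infty$ with $f_\nu\Theta\to I$ in $L^2$. Hence $\Lambda^k(f_\nu\Phi)\to\Lambda^k\Theta^\sim$ in $L^{2/k}$. Moreover,
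$$e^{-hs}o^\sim\Lambda^k(f_\nu\Phi)=\Lambda^kf_\nu\cdot\frac{e^{-hs}\Delta\Lambda^k\Phi}{o}\in\mathcal N^+ .$$
Divide by a power of $s+1$ that makes $o$ bounded on the axis, and use the closedness of $\mathcal H^{2/k}$. This gives $e^{-hs}o^\sim\Lambda^k\Theta^\sim\in\mathcal N^+$.

Let $\mathcal S\in\mathcal H^\infty$ be the matrix obtained by stacking $M,N,M_1,N_1$. Since $M_1^\sim=M^\sim M_d$ and $N_1^\sim=N^\sim M_n$, we have $\mathcal S^\sim=\Theta^\sim Z$ with $Z\in\mathcal H^\infty$. So $e^{-hs}o^\sim\Lambda^k\mathcal S^\sim\in\mathcal N^+$. By Lemma 1, $o$ times every minor of $\mathcal S$ lies in $\mathcal E_h$.

Each factor in (4) is a quotient $BA^{-1}$ of submatrices of $\mathcal S$ that use the same columns. This is clear for $M_d=MM_1^{-1}$ and for $N_o$. For $M_n$, restrict $N=M_nN_1$ to columns on which $N_1$ is square and nonsingular. If $P\in\mathcal H^\infty$, then $M\mathcal H^2=\mathcal H^2$, so $M$ is outer. This proves (ii).

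Finally, $o\Theta$ has entries in $\mathcal E_h$. It has full column rank in $\mathbb C_+$, because $o$ and $\Theta^T$ are outer. Applying (1) to its entries proves (iii). ∎

**Example 1.** Put
$$f(s)=\tfrac32-e^{-s},\qquad q(s)=sf(s)^2+2f(s)-s,\qquad n(s)=\frac{q(s)}{s+1}. \tag{6}$$
As $k\to\infty$, $n(s+2\pi jk)$ tends locally uniformly to $(\frac12-e^{-s})(\frac52-e^{-s})$. So $q$ has root chains along $\operatorname{Re}s=\log2$ and $\operatorname{Re}s=-\log\frac52$, and $n$ belongs to neither class in [8, Proposition 1]. By Proposition 1, its inner and outer factors have memory at most $2$. The same conclusion holds, with the appropriate $h$, for any ratio of quasi-polynomials.

## 4. FIR Structure of Optimal H-Infinity Controllers

By Proposition 1(iii), it is enough to bound the memory of a controller. We first encode the problem in one Hermitian matrix function. Assumptions 1 and 2 are in force until Section 4.4.

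### 4.1 Reduction to one Hermitian function

Put $R_0=R\operatorname{diag}(O_2^{-1},O_3)$, so that $R_0^{\pm1}\in\mathcal N^+$. In the coordinates $(u,y)=R_0(\zeta_1,\zeta_2)$, the plant equations with $v_1=v_2=0$ read
$$z=T_1w+U\zeta_1,\qquad \zeta_2=Vw .$$
The controller with $T_K=T_1+UQV$ is $\zeta_1=Q\zeta_2$. It is the quotient of the two blocks of $R_0\begin{bmatrix}Q\\I\end{bmatrix}$. Define
$$\Gamma_{1,\gamma}=\gamma^2I-T_1(I-V^\sim V)T_1^\sim,\qquad \Gamma_{2,\gamma}=\gamma^2I-T_1^\sim(I-UU^\sim)T_1 .$$
These matrices do not change when $UQV$ is added to $T_1$. So at any frequency where $\|T_1+UQV\|\le\gamma'$, both are at least $(\gamma^2-\gamma'^2)I$.

Where both are positive definite, define the Hermitian matrix $\Pi_\gamma$ by
$$\zeta^*\Pi_\gamma\zeta=\max\{|T_1w+U\zeta_1|^2-\gamma^2|w|^2:\ Vw=\zeta_2\}. \tag{7}$$
Completing the square gives
$$\Pi_\gamma=\gamma^2[U\ \ T_1V^\sim]^\sim\,\Gamma_{1,\gamma}^{-1}\,[U\ \ T_1V^\sim]-\operatorname{diag}(0,\gamma^2I). \tag{8}$$
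Put
$$A_\gamma=[T_1\ \ U]^\sim[T_1\ \ U]-\operatorname{diag}(\gamma^2I,0),\qquad B=\begin{bmatrix}0&I\\V&0\end{bmatrix}.$$
The maximizer $\xi=(w,\zeta_1)$ in (7) satisfies $B\xi=\zeta$ and the Lagrange condition $A_\gamma\xi=B^\sim\Pi_\gamma\zeta$. Taking a Schur complement in $A_\gamma$, we obtain
$$\det A_\gamma=\det(-\Gamma_{2,\gamma}),\qquad \Pi_\gamma^{-1}=BA_\gamma^{-1}B^\sim. \tag{9}$$

Suppose that $\|T_1+UQV\|\le\gamma'<\gamma$ at some frequency. Split $\zeta$ into $\zeta^+=(\zeta_1-Q\zeta_2,0)$ and $\zeta^-=(Q\zeta_2,\zeta_2)$. Then $\zeta^+-\zeta^-=J_Q\zeta$, where $J_Q=\begin{bmatrix}I&-2Q\\0&-I\end{bmatrix}$. By (7),
$$\operatorname{Re}\,(J_Q\zeta)^*\Pi_\gamma\zeta=\zeta^{+*}\Pi_\gamma\zeta^+-\zeta^{-*}\Pi_\gamma\zeta^-\ge|\zeta_1-Q\zeta_2|^2+(\gamma^2-\gamma'^2)|\zeta_2|^2 . \tag{10}$$

### 4.2 FIR structure in $J$-spectral factors

The following lemma is the source of the memory bound for controllers.

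**Lemma 3.** *Let $\Gamma_{1,\gamma},\Gamma_{2,\gamma}>0$ almost everywhere. Suppose that the problem is regular or that $R_0$ is meromorphic in $\mathbb C$. Let $X\in\mathcal H^2$ be an $(m+p)\times p$ matrix with $b^k(\Pi_\gamma X)^\sim\in\mathcal H^2$ for some $k\ge0$. If $R_0X=\begin{bmatrix}K_u\\K_y\end{bmatrix}$ with $\det K_y\not\equiv0$, then $K_uK_y^{-1}$ has memory at most $h$.*

*Proof.* Apply Lemma 2 to $G$. The rows of $\mathcal G$ correspond to $(w,u,z,y)$, and we take $\Sigma=\operatorname{diag}(-\gamma^2I,0,I,0)$. We have $(w,u)=S(w,\zeta_1)$ and $A_\gamma=S^\sim\mathcal G^\sim\Sigma\mathcal GS$, where
$$S=\begin{bmatrix}I&0\\Y_0T_3&MO_2^{-1}\end{bmatrix}.$$
The $(u,y)$ rows of $\mathcal GS$ form $R_0B$. Let $\Phi_0$ be the $(u,y)$ block of $\Phi$. By (9), on the axis,
$$\Phi_0=R_0\Pi_\gamma^{-1}R_0^\sim,\qquad \Delta=\pm\frac{|d|^2|\det O_2|^2}{|\det M|^2}\det\Gamma_{2,\gamma},$$
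with a constant sign. Let $o\in\mathcal E_h$ be outer with $|o|^2=|\Delta|$.

We claim that $o\Lambda^iR_0$ is polynomially bounded on the axis. By Jacobi's formula for the minors of an inverse, $\|\Lambda^iR_0\|\le C/|\det O_2|$. The matrix $\begin{bmatrix}I\\G_{22}\end{bmatrix}M$ has a bounded left inverse. So $1/\det M$ is a combination of the minors of $G_{22}$ with bounded coefficients, and $d/\det M$ is polynomially bounded. The claim follows from the formula for $\Delta$.

Put $\Xi=(s+a)^kR_0X\in\mathcal N^+$. Then $\Xi^\sim=Z\Phi_0$, where
$$Z=(a-s)^k(\Pi_\gamma X)^\sim R_0^{-1}\in\mathcal N^+ .$$
Therefore
$$e^{-hs}o^\sim\Lambda^i\Xi^\sim=\pm\Lambda^iZ\cdot\frac{e^{-hs}\Delta\Lambda^i\Phi_0}{o}\in\mathcal N^+ .$$
By the claim, $\|o\Lambda^i\Xi\|$ is bounded on the axis by a polynomial times $\|X(j\omega)\|^i$. Lemma 1 with $i=1$ shows that $R_0X$ is meromorphic in $\mathbb C$.

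A meromorphic function in $L^2$ has no pole on the axis. We apply this to $R_0X$ in the regular case, where $R_0^{\pm1}$ are bounded, and to $X$ in the other case. In both cases $X$ is locally bounded on the axis. Lemma 1 now applies with $i=p$ and $r=2/p$. So $o\Lambda^p\Xi$ has entries in $\mathcal E_h$, which is the assertion. ∎

Such a matrix $X$ exists at every suboptimal level. We also prescribe the value of $Q$ at one point, which will keep $K_y$ nonsingular.

**Lemma 4.** *Let $Q_a\in\mathcal H^\infty$ satisfy $\|T_1+UQ_aV\|_\infty<\gamma$. Then there are $Q\in\mathcal H^\infty$ and a nonsingular $X_2\in\mathcal H^2$ such that $X=\begin{bmatrix}Q\\I\end{bmatrix}X_2$ satisfies*
$$(\Pi_\gamma X)^\sim\in\mathcal H^2,\qquad \|T_1+UQV\|_\infty\le\gamma,\qquad Q(a)=Q_a(a).$$

*Proof.* Replacing $\zeta_1$ by $\zeta_1-Q_a\zeta_2$ is a change of coordinates that is invertible over $\mathcal H^\infty$. So we may assume $Q_a=0$. Put $\Pi=\Pi_\gamma\in L^\infty$ and $J=\operatorname{diag}(I_m,-I_p)$. By (10), for some $\delta>0$,
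$$\operatorname{Re}\langle\Pi x,Jx\rangle\ge\delta\|x\|^2\qquad(x\in\mathcal H^2). \tag{11}$$
Hence the Toeplitz operator with symbol $\Pi$ is invertible. Applying its inverse to the columns of $I$ gives $\Psi_0\in\mathcal H^2$ such that $(\Pi\Psi_0)^\sim$ is in $\mathcal H^2$ and has the value $I$ at $a$.

The function $C=(\Pi\Psi_0)^\sim\Psi_0$ is in $\mathcal H^1$ and is Hermitian on the axis. So it is constant, and $C=\Psi_0(a)$. Taking $x=\Psi_0e$ in (11) gives $e^TJCe>0$ for real $e\ne0$. Thus $C$ is invertible, and the diagonal blocks of $C^{-1}$ are positive definite and negative definite, respectively. We can therefore choose a block lower triangular $L$ with $L^TC^{-1}L=J$. Then $\Psi=\Psi_0C^{-1}L$ satisfies
$$\Psi^\sim\Pi\Psi=J,\qquad \Psi^{-1}=J(\Pi\Psi)^\sim\in\mathcal H^2,\qquad \Psi_{12}(a)=0 .$$

Let $A$ be the upper left block of $\Psi^{-1}$. Since $A^\sim A\ge\Pi_{11}\ge I$, it is nonsingular. We show that it is outer. Otherwise its inner factor $A_i$ is nonconstant, and for some $e$ the bounded vector $g=(I-A_iA_i(a)^T)e$ is nonzero. This vector is orthogonal to $A_i\mathcal H^2$.

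Put $x=\Psi(g,0)\in\mathcal H^2$. Then $\langle\Pi x,x\rangle=\|g\|^2$, and $\langle\Pi x,(\phi,0)\rangle=\langle g,A\phi\rangle=0$ for all $\phi\in\mathcal H^\infty$. By density, $\langle\Pi x,(x_1,0)\rangle=0$. So $\langle\Pi x,Jx\rangle=-\|g\|^2$, which contradicts (11).

It follows that $\det\Psi_{22}=\det A\det\Psi$ is outer. Let $X$ be the second block column of $\Psi$, and put $X_2=\Psi_{22}$ and $Q=\Psi_{12}\Psi_{22}^{-1}\in\mathcal N^+$. Since $X^\sim\Pi X=-I$, (7) gives $\|T_1+UQV\|\le\gamma$ almost everywhere. So $Q$ is bounded, $Q\in\mathcal H^\infty$, and $Q(a)=0$. ∎

### 4.3 Passage to the optimal level

Finite memory is not preserved by locally uniform limits in $\mathbb C_+$, since every $\mathcal H^\infty$ function is such a limit of rational functions. We therefore pass to the limit in the columns of $X$.

In this subsection $T_1,U,V$ are meromorphic in $\mathbb C$. We also assume that there are $Q_a,Q_b\in\mathcal H^\infty$, $\gamma'<\gamma$ and $\Omega>0$ with
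$$\|T_1+UQ_aV\|_\infty\le\gamma,\qquad \|(T_1+UQ_bV)(j\omega)\|\le\gamma'\ \text{ for almost all }|\omega|\ge\Omega. \tag{12}$$

Put $\rho_\lambda=\det\Gamma_{1,\lambda}\det\Gamma_{2,\lambda}$. The function $\rho_\gamma$ is analytic on the axis and does not vanish for $|\omega|\ge\Omega$. So it has finitely many zeros on the axis, and $\Gamma_{1,\gamma},\Gamma_{2,\gamma}>0$ elsewhere on the axis.

Choose a rectangle $D=\{|\operatorname{Re}s|\le\sigma,\ |\operatorname{Im}s|\le\Omega+1\}$ with $\sigma<a$. Take $\sigma$ so small that $T_1,U,V$ have no poles in $D$ and $\rho_\gamma$ has no zeros on $\partial D$. Restrict $\lambda$ to a short interval $[\gamma,\gamma+\epsilon]$. By (8), (9) and Rouché's theorem:

- $\rho_\lambda\Pi_\lambda^{\pm1}$ are analytic on $D$;
- $\Pi_\lambda^{\pm1}$ are bounded on $\partial D$, uniformly in $\lambda$;
- $\rho_\lambda$ has a fixed number $\ell$ of zeros in $D$;
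- on $|\omega|\ge\Omega$, $\Pi_\lambda$ is uniformly bounded and tends uniformly to $\Pi_\gamma$ as $\lambda\to\gamma$.

Let $x\in\mathcal H^2$ be a vector such that $\hat x=\Pi_\lambda x$ satisfies $b^k\hat x^\sim\in\mathcal H^2$. Then $\hat x$ is analytic in the left half plane except at $-a$. We apply Morera's theorem to the identities
$$\rho_\lambda x=(\rho_\lambda\Pi_\lambda^{-1})\hat x,\qquad \rho_\lambda\hat x=(\rho_\lambda\Pi_\lambda)x .$$
It shows that $\rho_\lambda x$ and $\rho_\lambda\hat x$ extend analytically to a neighbourhood of $D$. Let $\mathcal Z_k(\lambda)$ be the real vector space of those $x$ for which $x$ and $\hat x$ have no poles in $D$.

**Lemma 5.** *Let $\lambda_\nu\to\gamma$ and $x_\nu\in\mathcal Z_k(\lambda_\nu)$, with $\|x_\nu\|^2+\|\hat x_\nu\|^2=1$. Then a subsequence of $x_\nu$ converges weakly to a nonzero element of $\mathcal Z_k(\gamma)$. In particular, $\mathcal Z_0(\gamma)$ is finite dimensional.*

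*Proof.* The pointwise estimate for $\mathcal H^2$ functions bounds $x_\nu$ by $C|\operatorname{Re}s|^{-1/2}$ on the right half of $\partial D$. It bounds $\hat x_\nu$ in the same way on the left half. Since $\Pi_{\lambda_\nu}^{\pm1}$ are bounded on $\partial D$, both functions obey this bound on all of $\partial D$.

Multiply by $s^2+(\Omega+1)^2$, which vanishes where $\partial D$ meets the axis. By the maximum principle, $x_\nu$ and $\hat x_\nu$ are uniformly bounded on compact subsets of the interior of $D$. Along a subsequence, they converge both weakly in $L^2$ and locally uniformly in this interior. The limits satisfy $\hat x=\Pi_\gamma x$ almost everywhere. They have no poles in the interior of $D$, and none on $\partial D$, where $\rho_\gamma\neq0$. So $x\in\mathcal Z_k(\gamma)$.

Suppose that $x=0$, so that $\hat x=0$. Expanded in powers of $b$, the function $\hat x_\nu$ has only powers $\le k$, and $J_{Q_b}x_\nu$ has only powers $\ge0$. So $\langle\hat x_\nu,J_{Q_b}x_\nu\rangle$ involves only the coefficients of $b^0,\dots,b^k$, and it tends to zero. The contribution of $|\omega|\le\Omega$ to this inner product also tends to zero, by uniform convergence. By (10) and (12), the $L^2$ norm of $x_\nu$ over $|\omega|\ge\Omega$ tends to zero, and so does that of $\hat x_\nu$. This contradicts the normalization.

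If $\mathcal Z_0(\gamma)$ were infinite dimensional, it would yield an orthonormal sequence of pairs $(x_\nu,\hat x_\nu)$. Such a sequence tends weakly to zero, contrary to the first assertion. ∎

A controller requires $p$ limit vectors that are independent over the meromorphic functions, and not only over the constants. The next lemma provides them.

**Lemma 6.** *There is $Q\in\mathcal H^\infty$ with $\|T_1+UQV\|_\infty\le\gamma$ and $Q(a)=Q_a(a)$, together with a nonsingular $X_2\in\mathcal H^2$, such that the columns of $\begin{bmatrix}Q\\I\end{bmatrix}X_2$ lie in $\mathcal Z_k(\gamma)$ for some $k$.*

*Proof.* Take $\lambda_\nu\downarrow\gamma$ with $\lambda_\nu>\gamma$, and let $X_\nu,Q_\nu$ be given by Lemma 4 at level $\lambda_\nu$. The $Q_\nu$ are bounded in $\mathcal H^\infty$, so we may assume that $Q_\nu\to Q$ locally uniformly in $\mathbb C_+$. This $Q$ has the first two properties. Put
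$$\mathcal W=\Big\{x\in\bigcup_k\mathcal Z_k(\gamma):\ x_1=Qx_2\Big\}.$$
Let $r\le p$ be the rank of $\mathcal W$ over the field of meromorphic functions on $\mathbb C_+$. We must prove that $r=p$.

Suppose that $r<p$. We can select $r$ coordinates such that, on $\mathcal W$, all coordinates are fixed meromorphic linear combinations of the selected ones. Let $c\geq0$ bound the pole orders at $a$ of the coefficients.

Let $\pi_\nu$ be the real polynomial in $b$ of degree $\ell$ that vanishes at the zeros of $\rho_{\lambda_\nu}$ in $D$, with multiplicities. Fix a large integer $t$ and put $\kappa=(p-1)t$. As $e$ ranges over the real vector polynomials in $b$ of degree at most $\kappa$, the vectors $\pi_\nu X_\nu e$ form a subspace of $\mathcal Z_{\kappa+\ell}(\lambda_\nu)$ of dimension $p(\kappa+1)$. Since $r\,pt<p(\kappa+1)$, this subspace contains a normalized $x_\nu$ whose selected coordinates vanish to order $pt$ at $a$.

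By Lemma 5, a subsequence converges weakly, and hence locally uniformly in $\mathbb C_+$, to a nonzero $x\in\mathcal Z_{\kappa+\ell}(\gamma)$. This limit lies in $\mathcal W$. So all its coordinates vanish to order at least $pt-c$ at $a$. Consequently,
$$b^{-i}x\in\mathcal Z_0(\gamma)\qquad\text{for }\ \kappa+\ell\le i\le pt-c .$$
These are $t-c-\ell+1$ linearly independent vectors. For large $t$ this contradicts Lemma 5. ∎

### 4.4 FIR structure of optimal $\mathcal H^\infty$ controllers

We now state the main result.

**Proposition 2.** *Let $G$ satisfy Assumption 1.*

*(i) For every $\gamma>\gamma_{opt}$ there is a stabilizing controller $K$ of memory at most $h$ with $\|T_K\|_\infty<\gamma$.*

*(ii) Let Assumption 2 also hold. Suppose that there are admissible controllers $K_a$ and $K_b$ with*
$$\|T_{K_a}\|_\infty\le\gamma,\qquad \operatorname*{ess\,lim\,sup}_{|\omega|\to\infty}\|T_{K_b}(j\omega)\|<\gamma. \tag{13}$$
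*Then there is an admissible controller $K$ of memory at most $h$ with $\|T_K\|_\infty\le\gamma$. If the problem is regular, $K$ is stabilizing.*

*In both cases*
$$K=(H_n+F_n)(H_d+F_d)^{-1},$$
*where $H_n,H_d$ are stable and rational, $F_n,F_d$ are FIR filters supported in $[0,h]$, and there is no pole-zero cancellation in $\mathbb C_+$.*

Part (ii) applies with $\gamma=\gamma_{opt}$. No bound on $\|T_{K_b}\|_\infty$ is required.

*Proof.* (i) Choose $K_0$ with $\|T_{K_0}\|_\infty<\gamma_1<\gamma$. Form a plant $G_\epsilon$ with additional exogenous inputs $w_1,w_2$, entering as $v_i=\epsilon w_i$, and additional regulated outputs $\epsilon u,\epsilon y$.

This plant has the same stabilizing controllers as $G$. It has the form $C_0+C_1GC_2$ with constant $C_i$, so its minors are linear combinations of those of $G$, and its memory is at most $h$. It is regular, because its $T_2$ contains the rows $\epsilon M,\epsilon N$ and its $T_3$ contains the columns $\epsilon N_l,\epsilon M_l$. For small $\epsilon$, its closed loop with $K_0$ has norm below $\gamma_1$.

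Choose $a>0$ with $\det X_0(a)\ne0$, and apply Lemma 4 to $G_\epsilon$ with $Q_a=0$ at level $\gamma_1$. Since $Q(a)=0$, the lower block of $R_0X$ is nonsingular. The resulting controller is stabilizing, and it has memory at most $h$ by Lemma 3. Its closed loop with $G$ is a submatrix of its closed loop with $G_\epsilon$.

(ii) By (i), we may choose $K_0$ of finite memory. For $G_{22}$ and $K_0$ we take the Bezout factorizations of Proposition 1(i). Then the entries of $R,T_1,T_2,T_3$ are ratios of functions in $\bigcup_{h'}\mathcal E_{h'}$, so these matrices have finite memory. By Proposition 1(ii), applied to $T_2$ and $T_3^T$, the matrices $U,V,O_2,O_3$ are meromorphic in $\mathbb C$. So is $R_0$.

The controllers $K_a,K_b$ give parameters $Q_a,Q_b$ that satisfy (12). Choose $a>0$ at which the lower block of $R_0\begin{bmatrix}Q_a\\I\end{bmatrix}$ is invertible, and take $Q$ from Lemma 6. Since $Q(a)=Q_a(a)$, this parameter defines a controller $K$. It is admissible and satisfies $\|T_K\|_\infty\le\gamma$. By Lemma 3 its memory is at most $h$.

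The last assertion is Proposition 1(iii) applied to $K$. ∎

For many plants, the hypotheses at the optimal level can be checked without finding $K_a$ or $K_b$.

**Corollary 1.** *Let Assumption 1 hold and let the problem be regular. Suppose that $G_{22}(s)\to0$ as $|s|\to\infty$ in the closed right half plane, that $G_{12}$ and $G_{21}$ are bounded for large $|\omega|$, and that*
$$\gamma_{opt}>\limsup_{|\omega|\to\infty}\|G_{11}(j\omega)\| .$$
*Then there is an optimal stabilizing controller of memory at most $h$.*

*Proof.* By regularity and Montel's theorem, some $\hat Q\in\mathcal H^\infty$ attains $\gamma_{opt}$ in (2). We have $M_lK_y=I+M_lG_{22}K_u$, and the right side tends to $I$ at infinity. So $\det K_y\not\equiv0$, and we obtain $K_a$.

The matrix $G_{22}$ has finitely many poles in the closed right half plane. Hence $G_{22}=P_r+P_s$, where $P_r$ is strictly proper and rational, and $P_s\in\mathcal H^\infty$ vanishes at infinity. Let $K_r$ be a strictly proper rational controller that stabilizes $P_r$, and put $K_b=K_r(I+P_sK_r)^{-1}$.

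The graphs of $G_{22}$ and $K_b$ are the images of those of $P_r$ and $K_r$ under the unit $\begin{bmatrix}I&0\\P_s&I\end{bmatrix}$. So $K_b$ stabilizes $G_{22}$, and therefore $G$. Since $K_b(j\omega)\to0$, we have $T_{K_b}-G_{11}\to0$ at infinity. Thus (13) holds with $\gamma=\gamma_{opt}$. ∎

The corollary covers regular problems for retarded systems with arbitrary state, input and output delays and no feedthrough from $u$ to $y$. If there is also no feedthrough from $w$ to $z$, the displayed condition is just $\gamma_{opt}>0$.

## 5. Examples

The first example shows that the memory bound is attained. The second shows that the high-frequency condition in (13) cannot be omitted.

**Example 2.** Let $h>0$, $W=1/(s+1)$ and
$$G=\begin{bmatrix}W&e^{-hs}\\1&0\end{bmatrix},\qquad T_K=W+e^{-hs}K .$$
The plant has memory at most $h$, and Corollary 1 applies. The compression of multiplication by $W$ to $\mathcal H^2\ominus e^{-hs}\mathcal H^2$ is compact and nonzero, so it attains its norm. By Sarason's theorem [20], the optimal $T_K$ is then unique and equals $\gamma_{opt}$ times an inner function.

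The optimal $K$ is meromorphic by Corollary 1, so $T_K(s)T_K(-s)=\gamma_{opt}^2$. As $\sigma\to+\infty$, we have $T_K(\sigma)\sim1/\sigma$ and
$$K(-\sigma)=e^{-h\sigma}\Big(\frac{\gamma_{opt}^2}{T_K(\sigma)}-W(-\sigma)\Big)=O(\sigma e^{-h\sigma}).$$
Suppose that $K=\phi/d$ with $\phi,d\in\mathcal E_{h'}$ and $h'<h$. Then $\phi$ decays exponentially on the negative real axis and grows at most polynomially on the positive one. For a nonzero function of exponential type, the indicators in two opposite directions have a nonnegative sum. So $\phi=0$ and $T_K=W$, which is not all-pass. Hence the optimal controller has memory exactly $h$.

**Example 3.** Let $f,q,n$ be as in (6). Put $\alpha=\frac15$, $\beta=\frac75$ and $c^2=1-\alpha^2=\beta^2-1$. Consider the minimization of the weighted sensitivity $T=W(I+PK)^{-1}$, where
$$W=\begin{bmatrix}\alpha&0\\0&\beta\end{bmatrix},\qquad P=W^{-1}\begin{bmatrix}n&-f\\0&1\end{bmatrix}\in\mathcal H^\infty .$$
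This is the standard problem for $G=\begin{bmatrix}W&-WP\\I&-P\end{bmatrix}$, which has memory at most $2$.

**Proposition 3.** *The problem in Example 3 is regular, $\gamma_{opt}=1$, and the optimum is attained by a stabilizing controller. No optimal controller is meromorphic in $\mathbb C$. In particular, none has finite memory.*

*Proof.* For regularity we must show that $n$ is bounded away from zero on the axis. For large $|\omega|$ this follows from
$$n=(\tfrac12-e^{-s})(\tfrac52-e^{-s})+O(1/s).$$
If $q(j\omega)=0$, then $\omega\ne0$ and $1/f-f=2/(j\omega)$. Since $\operatorname{Re}f>0$, this forces $|f|=1$, and then $\cos\omega=\frac34$ and $\omega\sin\omega=1$. So $|\omega|=4/\sqrt7$. This number lies in $(\pi/3,\pi/2)$, which contradicts $\cos\omega=\frac34$.

Put
$$g(s)=\frac{s}{1+\sqrt{1+s^2}} .$$
In $\mathbb C_+$ the function $(1-g)/(1+g)=\sqrt{1+s^2}-s$ has positive real part, so $|g|<1$. From $1/g-g=2/s$ we get $\operatorname{Re}g>0$ and
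$$q=s(f-g)(f+1/g).$$
We have $\operatorname{Re}(f+1/g)\ge\frac12$ in $\mathbb C_+$, and $s(f+1/g)\to2$ as $s\to0$. Hence $(f-g)/n\in\mathcal H^\infty$. By Example 1, $n$ has zeros $z_k\to\infty$ in $\mathbb C_+$. At these points $f(z_k)=g(z_k)\to1$.

Put $v=[1\ \ f]$. The rows of $(WP)^{-1}$ are $v/n$ and $[0\ \ 1]$. So the closed loops of stabilizing controllers are the nonsingular $T\in\mathcal H^\infty$ with $v(W-T)/n\in\mathcal H^\infty$. In particular, $vT=vW$ at each $z_k$. Since $|vW|/|v|\to1$ along $z_k$, we obtain $\gamma_{opt}\ge1$. On the other hand,
$$T=\begin{bmatrix}\alpha&c^2g/\beta\\0&1/\beta\end{bmatrix}$$
is nonsingular and satisfies $v(W-T)=[0\ \ c^2(f-g)/\beta]$. It is contractive, because $(c^2/\beta)^2=(1-\alpha^2)(1-\beta^{-2})$. So $\gamma_{opt}=1$, and this value is attained.

Now let $T$ be any optimal closed loop. Equip row vectors with the form $\operatorname{diag}(1,1,-1,-1)$. The vectors
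$$e_1=\frac{(1,0,\alpha,0)}c,\quad e_2=\frac{(0,\beta,0,1)}c,\quad e_3=\frac{(0,1,0,\beta)}c,\quad e_4=\frac{(\alpha,0,1,0)}c$$
form a basis in which this form has the same matrix. The row space of $[I\ \ T(s)]$ is a two dimensional nonnegative subspace. In the new basis it is therefore the row space of $[I\ \ T'(s)]$, where $T'$ is analytic and contractive in $\mathbb C_+$. The entries of $T'$ are rational functions of the entries of $T$.

At $z_k$, the row space contains $[v\ \ vW]=c(e_1+fe_3)$. So $T'_{11}(z_k)=g(z_k)$ for all $k$. By Lemma 7 in the Appendix, $T'_{11}=g$. If the controller were meromorphic in $\mathbb C$, then $T$, $T'$ and $g$ would be meromorphic too. But $g$ has branch points at $\pm j$. ∎

By Proposition 2(i), every level above $1$ in this example is achieved with memory at most $2$. The FIR structure is lost only at the optimum.

## 6. Concluding remarks

Coprime inner/outer factorization preserves the memory bound of every MIMO time-delay plant. For stabilizable plants, the same bound holds for suitable controllers at all suboptimal levels of the standard problem. Under Assumption 2 and condition (13), it extends to the optimal level. The controller obtained there is stabilizing in the regular case and admissible in general. The examples show that, for optimal controllers, the bound cannot be lowered and the high-frequency condition cannot be removed.

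We have not studied the numerical computation of the kernels, cancellations on the imaginary axis, or sensitivity to implementation errors. It also remains open which plants that violate (13) still have an optimal controller of finite memory.

## Appendix: the uniqueness result used in Example 3

The following boundary rigidity statement rests on the determinacy of the moment problem for compactly supported measures.

**Lemma 7.** *Let $g(s)=s/(1+\sqrt{1+s^2})$, and let $z_k\in\mathbb C_+$ with $|z_k|\to\infty$. If $\|\phi\|_\infty\le1$, $\phi\in\mathcal H^\infty$ and $\phi(z_k)=g(z_k)$ for all $k$, then $\phi=g$.*

*Proof.* Put $F=(1-\phi)/(1+\phi)$ and
$$F_0(s)=\frac{1-g}{1+g}=\sqrt{1+s^2}-s=\int\frac{d\mu_0(t)}{s-jt},\qquad d\mu_0=\frac1\pi\sqrt{1-t^2}\,1_{[-1,1]}\,dt .$$
By the Herglotz representation, there are $\kappa\ge0$ and a positive measure $\mu$ on $\mathbb R$ with
$$\frac{F(s)+\overline{F(s')}}{s+\overline{s'}}=\kappa+\int\frac{d\mu(t)}{(s-jt)\overline{(s'-jt)}} .$$
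The same identity holds for $F_0$, with $\mu_0$ and $\kappa=0$.

Put $\eta_k(t)=1/(z_k-jt)$. Since $F(z_k)=F_0(z_k)$, the vectors $\eta_k\in L^2(\mu_0)$ and $(\eta_k,\sqrt\kappa)\in L^2(\mu)\oplus\mathbb C$ have the same Gram matrix. As $\eta_k\to0$ in $L^2(\mu_0)$, we get $\kappa=0$. So $\eta_k\mapsto\eta_k$ extends to an isometry from the closed span of the $\eta_k$ in $L^2(\mu_0)$ into $L^2(\mu)$.

We show by induction that each $t^i$ lies in this span and is mapped to $t^i$. Suppose that this is known for $i<l$. Then it also holds for
$$z_k^{l+1}\Big(\eta_k-\sum_{i<l}\frac{(jt)^i}{z_k^{i+1}}\Big)=\frac{z_k\,(jt)^l}{z_k-jt}.$$
These functions converge to $(jt)^l$ both in $L^2(\mu_0)$ and pointwise on $\mathbb R$, which completes the induction.

Thus $\mu$ and $\mu_0$ have the same moments. These moments are bounded, so $\mu$ is supported in $[-1,1]$, and $\mu=\mu_0$ by the Weierstrass theorem. Hence $F-F_0$ is constant. It vanishes at $z_k$, so $\phi=g$. ∎
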